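# Matching Lower and Upper Bounds in the Skorokhod Metric for the Gaussian Approximation of Compound Generalized Hawkes Paths with Light-Tailed Cluster Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khabou and Torrisi showed that a compound generalized Hawkes process, observed at one time $T$, is Gaussian up to an error $O(T^{-1/2})$. They asked for bounds on the whole path in the Skorokhod metric. We find the order of the corresponding Wasserstein distance for compound Poisson cluster processes on the half-line. We assume that the marks $M_i$ have non-zero mean, that the marks and the cluster sizes $Z_i$ have four moments, and that the cluster length has an exponential moment. The order is
$$\frac1{\sqrt T}\Big(\mathbb E\max_{i\le T}|M_i|+\sup_{2\le t\le T}\frac{\mathbb E\max_{i\le t}Z_i}{\log t}\Big).$$
In this class, the rate $T^{-1/2}$ therefore extends to paths if and only if the marks are bounded and the cluster size has an exponential moment. The upper bound also holds for centered marks.

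## 1 Introduction

Khabou and Torrisi [10] write the total mark of a Poisson cluster process in a window as a Poisson integral. For the window $(0,T]$ they obtain Normal approximation bounds of order $T^{-1/2}$, which involve at most four moments of the marks and of the cluster size. In their conclusion they propose to compare the whole normalized path with its Gaussian limit, in the Skorokhod metric.

The natural benchmark for this problem is the Komlós–Major–Tusnády rate $T^{-1/2}\log T$ [11], which is optimal in the uniform metric even for a Poisson process. We show that the answer in the Skorokhod metric is different. Under the assumptions listed in the abstract, there are exactly two obstructions to the rate $T^{-1/2}$. A large mark costs its full size. A large cluster, of a size seen about once in $t$ clusters, costs its size divided by $\log t$. We prove both lower bounds and show that their sum is attained (Theorem 5.1).

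For example, a subcritical Hawkes process with an exponentially integrable kernel is at distance of order $T^{-1/2}$ from Brownian motion, with no logarithm. On the other hand, some generalized Hawkes processes covered by [10] have paths which converge polynomially more slowly.

Section 2 fixes the model and the notation, and Section 3 describes the results. Section 4 contains general bounds, which are applied to cluster processes in Section 5. Section 6 treats Hawkes processes and discusses earlier work, and Section 7 lists open questions. The lemmas are proved in Section 8.

## 2 Compound Poisson cluster processes and their paths

### 2.1 The model

Let $\{X_n\}$ be a Poisson process on $(0,\infty)$ with intensity $\lambda>0$. Each $X_n$ carries an independent copy of a finite cluster $0=Y_0<\dots<Y_{Z-1}=L$, shifted by $X_n$. We call $Z$ the *size* and $L$ the *length* of the cluster. The points carry i.i.d. marks distributed as $M$, independent of all locations. Let $V(t)$ be the total mark in $(0,t]$, and put
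$$W_T(u):=\frac{V(uT)-\mathbb EV(uT)}{\sqrt{\operatorname{Var}V(T)}},\qquad u\in[0,1].$$
As in [10], $V$ is a *generalized compound Hawkes process* if $Z$ is the total progeny of a subcritical Galton–Watson process. Our standing assumption is
$$0<\mathbb EM^4<\infty,\qquad \mathbb EZ^4<\infty,\qquad \mathbb Ee^{\alpha L}<\infty\ \text{ for some }\alpha>0.\tag{H}$$

### 2.2 Paths and distances

A *path* is a càdlàg function $\omega$ on an interval $[0,\zeta]$ with $\omega(0)=0$. Its *duration* is $\zeta>0$ and its *displacement* is $\omega(\zeta)$. We write $\|\omega\|$ for the supremum norm, $\omega[t]$ for the restriction to $[0,t]$, $\oplus$ for concatenation, and $\iota(t):=t$. Throughout, $B$ is a standard Brownian motion, $\|\cdot\|_p$ is the $L^p$ norm, and the positive constants $c,C$ may change from line to line. Set
$$\rho_T(\omega,\omega'):=\inf_\phi\max\big\{\|\omega-\omega'\circ\phi\|,\ \|\phi-\iota\|/\sqrt T\big\},$$
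where $\phi$ ranges over the increasing homeomorphisms between the two domains.

The associated Wasserstein distance $\mathcal W_T$ is the infimum of $\mathbb E\rho_T$ over couplings. Equivalently, it is the largest difference between expectations of a $1$-Lipschitz functional. On paths of duration one, $\rho_1$ is Skorokhod's $J_1$ metric, and our object is
$$d_{\rm Sk}(T):=\mathcal W_1(W_T,B[1]).$$

If space is divided by $K$ and time by $K^2$, the $\rho_{T/K^2}$-distance of the new paths is $\rho_T/K$. For continuous paths we also use three elementary rules.

- **(R1)** $\rho_T$ is subadditive under concatenation. Inserting or appending a path $\omega$ of duration $\zeta$ costs at most $\|\omega\|+\zeta/\sqrt T$.
- **(R2)** The map $\omega\mapsto\omega+\delta\iota$ is $(1+|\delta|\sqrt T)$-Lipschitz.
- **(R3)** By Brownian scaling, $\mathcal W_T(B[s],B[t])\le C|s-t|/\sqrt t$ for $t\le T$.

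### 2.3 Expected maxima

For i.i.d. copies $Y_i$ of a random variable $Y$, put
$$m_t(Y):=\mathbb E\max_{i\le t}|Y_i|,\qquad m_T^*(Y):=\sup_{2\le t\le T}\frac{m_t(Y)}{\log t}.$$
By subadditivity, multiplying $t$ or $T$ by a constant changes these quantities by a bounded factor.

Let $Y\ge0$ and $y\ge2m_t(Y)$. The maximum exceeds $y$ with probability at most $1/2$. Summing over the disjoint events "only $Y_i$ exceeds $y$" gives
$$\mathbb P(Y>y)\le2/t,\qquad \mathbb E[Y;Y>y]\le4m_t(Y)/t.\tag{2.1}$$
If $k\ge m_T^*(Y)$, the choice $t=e^{y/2k}$ and an integration give
$$\mathbb P(Y>y)\le2e^{-y/2k}\ \ (y\le2k\log T),\qquad \mathbb E\exp\Big(\frac{Y\mathbf 1_{Y\le2k\log T}}{4k}\Big)\le3.\tag{2.2}$$

## 3 Informal description of the results

$(i)$ A large cluster whose marks have non-zero mean produces an increment comparable with the total variation spent on it. Brownian motion follows such a rise of height $z$ within tolerance $k$ with probability about $e^{-cz/k}$, whatever the time change. This leads to the lower bound (Proposition 4.1).

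$(ii)$ For a regenerative path whose cycles have exponential tails, these rises can all be matched with Brownian rises within a bounded tolerance (Lemma 4.3). We reveal only the successive moves of the path on a coarse grid. Each move has conditional probability bounded below, so the observer can never infer that a large cycle is in progress. The observer's prediction is then a martingale which stays uniformly close to the path.

$(iii)$ Embedding this martingale gives a Brownian path whose duration is off by about $\sqrt T$. Cutting it at time $T$ would cost $T^{1/4}$. Lemma 4.4 corrects the duration at a bounded cost.

$(iv)$ Cycles too rare to appear in a typical path are treated one at a time. Inserting such a cycle at a uniform time is almost the same as adding a linear drift (Lemma 4.6), and the centering cancels this drift.

## 4 Gaussian approximation of regenerative paths

### 4.1 A lower bound

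The first result needs no regenerative structure. Increments and variations over $[u,v]$ include the jump at $u$.

**Proposition 4.1.** *Let $T=Jt$ with $J\in\mathbb N$ and $t\ge2$. Let $S$ be a random path of duration $T$, coupled in any way with $B$, and let $D:=1+\rho_T(S,B[T])$. Choose at most $J$ disjoint random intervals. Let $H$ be the sum of the increments, and $\Gamma$ the sum of the total variations, of $S$ over them. Then, for an absolute constant $C$,*
$$\mathbb EH\le40J\,\mathbb ED+C\sqrt{\mathbb ED\,\big(J\log t\;\mathbb E\Gamma+\|\Gamma\|_2/t\big)}.$$

*Proof.* For $\delta\in\{4,8,16,\dots\}$, cut $B$ at the successive times at which it has moved by $\pm\delta$. Let $\epsilon_i^\delta$ be the signs of these steps, and $n_\delta$ the number of steps completed by time $T$. The signs are i.i.d., symmetric and independent of $n_\delta$. Put
$$\Theta:=\sup_{\delta}\sup_I\frac1{|I|}\Big(\sum_{i\in I}\epsilon_i^\delta\Big)_+^2,$$
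where $I\subset\{1,\dots,n_\delta\}$ is a non-empty union of at most $J$ intervals of integers, and $\sup\emptyset=0$.

Given $n_\delta=n$, the number of such sets is at most $\sum_{j\le2J}\binom{n+1}j\le t^{2J}e^{(n+1)/t}$. The duration of a step has Laplace transform $1/\cosh(\delta\sqrt{2s})\le(1+s\delta^2)^{-1}$. Taking $s=1/t$ gives $\mathbb P(n_\delta\ge n)\le e^J(1+\delta^2/t)^{-n}$. By Hoeffding's inequality,
$$\mathbb P(\Theta>y)\le e^{-y/2}t^{2J}e^J\sum_\delta\sum_{n\ge1}\frac{e^{(n+1)/t}}{(1+\delta^2/t)^n}\le Ct^{5J}e^{-y/2}.$$
Hence $\|(\Theta-14J\log t)_+\|_2\le C/t$, and so $\mathbb E[\Gamma\Theta]\le14J\log t\;\mathbb E\Gamma+C\|\Gamma\|_2/t$.

Choose $\phi$ with $\|S-B\circ\phi\|\le D$, and choose $\delta\in[4D,8D)$. Let $I$ index the steps contained in the images of our intervals under $\phi$. Each of these steps forces a variation of $S$ of at least $\delta-2D\ge\delta/2$, so $|I|\le2\Gamma/\delta$. Incomplete steps and approximation errors contribute at most $5\delta$ per interval. Therefore
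$$H\le5\delta J+\delta\sqrt{\Theta|I|}\le40DJ+4\sqrt{D\Gamma\Theta}.$$
Take expectations and apply the Cauchy–Schwarz inequality. $\square$

### 4.2 An upper bound for light-tailed cycles

From now on in this section, $S$ is a concatenation of i.i.d. continuous paths, called *cycles*. A cycle has duration $\zeta$, displacement $\xi$ and total variation $\Xi$. The $i$-th cycle ends at time $t_i$, and $t_0=0$.

**Proposition 4.2.** *Suppose that, for some $k\ge1$,*
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=\mathbb E\zeta=1,\qquad\mathbb E\zeta^{12}\le A,\qquad\mathbb E[\Xi^2e^{\Xi/k}]\le A.\tag{4.1}$$
*There is $C=C(A)$ such that $\mathcal W_T(S[\ell],B[\ell])\le Ck$ whenever $T\ge Ck^2$ and $0<\ell\le T$.*

We need two lemmas, in which stopping times may use independent randomization.

**Lemma 4.3.** *Assume (4.1). There are $R,C\ge1$, depending only on $A$, with the following property for $K=Rk$. One can couple $S[a]$, where $a=t_{n_*}$ and $n_*\ge1$ is a stopping time of the sequence of cycles, with a Brownian motion $\beta$ stopped at a stopping time $b>0$, so that:*

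*(a) the two paths have the same displacement, and $\|S[a]-\beta\circ\phi\|\le3K$ for some increasing homeomorphism $\phi$;*

*(b) $\mathbb Ea=\mathbb Eb\ge K^2/4$ and $\|a\|_6+\|b\|_6\le CK^2$.*

**Lemma 4.4.** *Let $(\beta_i,a_i)$ be i.i.d., where $a_i>0$ and $\beta_i$ is a Brownian motion stopped at a stopping time $b_i>0$. Suppose that $\mathbb Ea_1=\mathbb Eb_1\ge1/A$ and $\mathbb E[a_1^6+b_1^6]\le A$. Let $N(\ell):=\min\{j:a_1+\dots+a_j\ge\ell\}$. Then, for $n\ge1$ and $0<\ell\le n$,*
$$\mathcal W_n\big(\beta_1\oplus\dots\oplus\beta_{N(\ell)},B[\ell]\big)\le C(A).$$

*Proof of Proposition 4.2.* Take independent copies of the coupling in Lemma 4.3. The concatenated copies of $S[a]$, which we call *blocks*, have the law of $S$. Divide space by $K$ and time by $K^2$, and put $n=T/K^2\ge1$. We need a bounded $\mathcal W_n$-distance for each $\ell\le n$.

By Lorden's renewal inequality, the mean number of partial sums of the $a_i$ in an interval of length $x$ is at most $C(1+x)$. Thus $\mathbb EN(\ell)\le Cn$. Moreover, $\mathbb Ev_{N(\ell)}\le C\,\mathbb E[v_1(1+a_1)]$ for any non-negative function $v_i$ of the $i$-th block. By (R1), completing $S[\ell]$ to the end of block $N(\ell)$ has a bounded mean cost.

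Now match each block with its Brownian partner. The displacements agree, so the space error never exceeds $3$. The time error is at most
$$\max_{j\le N(\ell)}\Big|\sum_{i\le j}(a_i-b_i)\Big|+\Big(\sum_{i\le N(\ell)}(a_i+b_i)^2\Big)^{1/2}.$$
Its mean is at most $C\sqrt n$, by Doob's inequality and Wald's identities. Lemma 4.4 completes the proof. $\square$

### 4.3 An upper bound under a fourth moment

**Theorem 4.5.** *Suppose that $\mathbb E\xi=0$, $\mathbb E\xi^2=\mathbb E\zeta$, $\mathbb E\Xi^4<\infty$, and $\zeta$ has an exponential moment. Then $\mathcal W_T(S[T],B[T])\le Cm_T^*(\Xi)$ for all large $T$, where $C$ depends on the law of a cycle.*

The proof relies on the next lemma, where $B'$ is an independent copy of $B$.

**Lemma 4.6.** *Let $T$ be large and $1\le k\le T^{1/3}$. Let $\gamma$ be a continuous path with duration at most $\sqrt T$, total variation at most $2k\log T$, and displacement $\xi$. If $F$ is $1$-Lipschitz for $\rho_T$, then, with an absolute implied constant,*
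$$\int_0^T\mathbb E\big[F(B[u]\oplus\gamma\oplus B'[T-u])-F(B[T])\big]du=\xi\,\mathbb E\big[B(T)F(B[T])\big]+O(kT).$$

*Proof of Theorem 4.5.* After a fixed scaling, $\mathbb E\zeta=1$. Add an independent uniform variable on $(0,1)$ to each $\Xi_i$, so that there are no ties, and keep the notation $\Xi_i$. Put
$$k_0:=1+m_T^*(\Xi)\le CT^{1/4},\qquad z_0:=2k_0\log T,\qquad z_1:=T^{1/3}.$$
It suffices to bound the distance by $Ck_0$. Fix a $1$-Lipschitz $F$ which vanishes on the zero path of duration $T$. Set $\Lambda:=\mathbb E[B(T)F(B[T])]=O(T)$.

*Step 1: Truncation.* For $z\in[z_0,z_1]$, let $S^z$ be obtained by *flattening* each cycle with $\Xi>z$, that is, by replacing it with the zero path of the same duration. Put $k_z:=z/(2\log T)\ge k_0$ and
$$\delta_z:=\mathbb E[\xi;\Xi\le z],\qquad\sigma_z^2:=\mathbb E(\xi\mathbf 1_{\Xi\le z}-\delta_z\zeta)^2.$$
By (2.1) and Hölder's inequality,
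$$|\delta_z|\le\mathbb E[\Xi;\Xi>z_0]\le\frac{4k_0\log T}T,\qquad|\sigma_z^2-1|\le C\Big(\frac{k_0\log T}T\Big)^{2/3}\le\frac{Ck_0}{\sqrt T}.\tag{4.2}$$
By (2.2) and the Cauchy–Schwarz inequality, $(S^z-\delta_z\iota)/\sigma_z$ satisfies (4.1) with $k=64k_z$ and with $A$ independent of $z$ and $T$. Proposition 4.2 and (R2) give
$$\mathcal W_T\big(S^z[\ell],(B+\delta_z\iota)[\ell]\big)\le Ck_z,\qquad0<\ell\le T.\tag{4.3}$$
The same argument applies after each cycle has been stretched linearly to duration one. Since $\mathbb E\max_{j\le T}|t_j-j|\le C\sqrt T$, this gives
$$\mathcal W_T\big(S^z[t_i],(B+\delta_z\iota)[i]\big)\le Ck_z,\qquad1\le i\le T.\tag{4.4}$$

The Cameron–Martin density of $(B+\delta_{z_0}\iota)[T]$ equals $1+\delta_{z_0}B(T)$ up to $O(\delta_{z_0}^2T)$ in $L^2$. Also $\delta_{z_0}^2T^{3/2}\le Ck_0$. Hence (4.3) yields
$$\mathbb EF(S^{z_0}[T])=\mathbb EF(B[T])+\delta_{z_0}\Lambda+O(k_0).\tag{4.5}$$

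*Step 2: Restoring one cycle.* Fix a cycle $\gamma$ with $\Xi=z\in(z_0,z_1]$, duration $\zeta\le\sqrt T$ and displacement $\xi$. Insert it into $S^z$ after $i$ cycles, and cut the result at time $T$. Let $D_i(\gamma)$ be the expectation of $F$ at this path, minus the same expectation with $\gamma$ flattened. We claim that
$$\sum_{i\ge0}D_i(\gamma)=\xi\Lambda+O(k_zT).\tag{4.6}$$

Since $|D_i(\gamma)|\le z\,\mathbb P(t_i<T)$, the terms with $i=0$ or $i>T-T^{3/4}$ contribute $O(zT^{3/4})=O(k_zT)$.

Consider any other $i$, and let $u\in[i,i+1]$. The remaining time $T-t_i-\zeta$ is positive outside an event of probability $O(T^{-10})$, which contributes $O(1)$. Condition on the first $i$ cycles. By (4.3), (R2) and (R3), the part after $\gamma$ can be replaced with an independent copy of $(B+\delta_z\iota)[T-u]$, at a mean cost $O(k_z+\sqrt{T/(T-u)})$. Next, replace the part before $\gamma$, using (4.4). With $F_z(\omega):=F(\omega+\delta_z\iota)$, and using (R1) to delete the flattened cycle, we get
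$$D_i(\gamma)=\mathbb E\big[F_z(B[u]\oplus\gamma\oplus B'[T-u])-F_z(B[T])\big]+O\big(k_z+\sqrt{T/(T-u)}\big).$$

Integrate over $u$ and sum over $i$. By (R1), the omitted values of $u\in[0,T]$ contribute $O(zT^{3/4})$. The functional $F_z$ is $2$-Lipschitz, so Lemma 4.6 applies. Finally, replacing $F_z$ by $F$ in its main term costs at most $z|\delta_z|T^{3/2}=O(k_zT)$. This proves (4.6).

*Step 3: Summation.* Pass from $S^{z_0}$ to $S^{z_1}$ by restoring the cycles in increasing order of $\Xi$. By independence,
$$\mathbb EF(S^{z_1}[T])-\mathbb EF(S^{z_0}[T])=\mathbb E\Big[\sum_iD_i(\gamma);\ z_0<\Xi\le z_1\Big],$$
where $\gamma$ is now a random cycle. Cycles with $\zeta>\sqrt T$ are negligible: their probability is $O(e^{-c\sqrt T})$, while $\sum_iD_i$ and $\xi\Lambda$ are $O(T^{4/3})$. By (4.6) and (4.2), the right-hand side is $(\delta_{z_1}-\delta_{z_0})\Lambda+O(k_0)$.

Moreover, $T\,\mathbb E[\Xi;\Xi>z_1]\le\mathbb E\Xi^4$. Thus $\delta_{z_1}\Lambda=O(1)$ and $\mathbb E\|S[T]-S^{z_1}[T]\|=O(1)$. Adding (4.5) gives $\mathbb EF(S[T])=\mathbb EF(B[T])+O(k_0)$. $\square$

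## 5 Application to compound Poisson cluster processes

**Theorem 5.1.** *Assume (H), and put $\Psi(T):=m_T(M)+m_T^*(Z)$. There are $c,C>0$, depending on the process, such that for all large $T$*
$$c\,m_T(M)\le\sqrt T\,d_{\rm Sk}(T)\le C\,\Psi(T).$$
*If $\mathbb EM\ne0$, then also $\sqrt T\,d_{\rm Sk}(T)\ge c\,\Psi(T)$.*

*Proof.* Let $Q_n$ be the total mark of the $n$-th cluster, and $\bar Q_n$ the sum of the absolute values of its marks. Put $\mu:=\lambda\mathbb EQ_1$, $\sigma^2:=\lambda\mathbb EQ_1^2>0$ and $S:=(V-\mu\iota)/\sigma$.

*Step 1: Cycles.* As in [5, 8], we cut $S$ at the right endpoints of the connected components of $\bigcup_n[X_n,X_n+L_n]$. These are stopping times of the Poisson process of clusters, and every cluster born by such a time is complete. The resulting cycles are i.i.d.

Their duration $\zeta$ has an exponential moment. To see this, let $r_j$ be the longest residual cluster length at time $X_1+j$. Then $r_0=L_1$ and $r_{j+1}=\max(r_j-1,\eta_{j+1})$, with i.i.d. $\eta_j\ge0$ such that $\mathbb Ee^{\alpha\eta_1}<\infty$ and $\mathbb P(\eta_1=0)>0$. Hence
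$$\mathbb E[e^{\alpha r_{j+1}}\mid r_j]\le e^{-\alpha}e^{\alpha r_j}+C.$$
From any bounded set, the chain reaches $0$ in a bounded time with probability bounded below. The geometric drift criterion [13, Chapter 15] then shows that the hitting time of $0$ has an exponential moment.

Wald's identities give $\mathbb E\xi=0$ and $\mathbb E\xi^2=\mathbb E\zeta$. Also $\sigma\Xi\le\Sigma(\zeta)$, where $\Sigma(s):=|\mu|s+\sum_{X_n\le s}\bar Q_n$. This Lévy process has four moments, so $\mathbb E\Xi^4<\infty$ by Burkholder's inequality.

*Step 2: The bound $m_T^*(\Xi)\le C\Psi(T)$.* Let $k=\Psi(T)$ and $t\in[2,T]$. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ keeps the drift and those marks with $|M|\le2k$ which lie in clusters with $Z\le2k\log t$. By Wald's identity and (2.1),
$$m_t(\Sigma''(\zeta))\le t\,\mathbb E\Sigma''(\zeta)\le Ck\log t.$$

Let $\theta=c/k$ with $c$ small. Then $\mathbb E\exp(\theta|M|\mathbf 1_{|M|\le2k})\le e^{2\theta\mathbb E|M|}$. By (2.2) and Jensen's inequality, the retained part $\bar Q'$ of a cluster satisfies $\mathbb Ee^{\theta\bar Q'}\le3^{8c\mathbb E|M|}$. So we can choose $c$, independently of $t$ and $T$, such that $\varkappa:=\log\mathbb Ee^{\theta\Sigma'(1)}$ satisfies $\mathbb Ee^{\varkappa\zeta}\le4$. By optional stopping,
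$$\mathbb Ee^{\theta\Sigma'(\zeta)/2}\le\big(\mathbb Ee^{\theta\Sigma'(\zeta)-\varkappa\zeta}\big)^{1/2}\big(\mathbb Ee^{\varkappa\zeta}\big)^{1/2}\le2.$$
Thus $m_t(\Sigma'(\zeta))\le(2/\theta)\log(2t)\le Ck\log t$.

*Step 3: The upper bound.* Interpolate each cycle linearly, on a mesh with at most one jump per cell. This preserves durations and displacements, and does not increase the variation. On $[0,T]$ it moves $S$ by at most the largest jump in the cycles which meet $[0,T]$. These cycles contain $O(T)$ points on average, so that jump has mean $O(m_T(M))$. Theorem 4.5 gives
$$\mathcal W_T(S[T],B[T])\le C\Psi(T).$$
In particular, $\mathbb E\|S[T]\|\le C\sqrt T$.

The difference $\sum_{X_n\le t}Q_n-V(t)$ has absolute mean at most $\lambda\mathbb E|M|\,\mathbb E[ZL]$ and variance at most $\lambda\mathbb EM^2\,\mathbb E[Z^2L]$. Hence $\mathbb EV(t)=\mu t+O(1)$ and $\sqrt{\operatorname{Var}V(T)}=\sigma\sqrt T+O(1)$. It follows that
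$$\sqrt T\,d_{\rm Sk}(T)=\mathcal W_T(S[T],B[T])+O(1),\tag{5.1}$$
which proves the upper bound.

*Step 4: Large marks.* The Skorokhod distance from a path to a continuous one is at least half its largest jump. The marks of the ancestors in $(0,T]$ are jumps of $V$. Hence $\sqrt T\,d_{\rm Sk}(T)\ge c\,m_T(M)\ge c\,\mathbb E|M|$.

*Step 5: Large clusters.* By symmetry, assume $\mathbb EM>0$. Fix a coupling of $S$ and $B$, and define $D$ as in Proposition 4.1. In view of Step 4 and (5.1), it suffices to prove $\mathbb ED\ge c\,m_t(Z)/\log t$ for $2\le t\le T$. Increasing $t$ by a factor of at most two, we may suppose that $J=T/t$ is an integer.

In each window $((j-1)t,jt]$, select a largest cluster among those born in its first half, breaking ties at random. Denote its size and length by $Z^*$ and $L^*$, both zero if there is none. Then
$$\mathbb EZ^*\ge c\,m_t(Z),\qquad\|L^*\|_2\le C\log t,\qquad\mathbb E[Z^*;L^*>t/2]\le\lambda t\,\mathbb E[Z;L>t/2]\le C.$$
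The $j$-th interval is the span of this cluster, cut at the end of the window.

This interval contains $O(\log t)$ points of other clusters on average. Indeed, condition on the clusters born in the half-window, without their birth times, and on the birth time of the selected one. The other birth times are uniform, so these clusters contribute at most $(2/t)\mathbb E[L^*\sum Z_n]\le C\log t$ points, the sum being over the half-window. The clusters born elsewhere are independent of the interval, and their points have intensity at most $\lambda\mathbb EZ$. Consequently,
$$\sigma\mathbb EH\ge J(\mathbb EM\,\mathbb EZ^*-C\log t),\qquad\mathbb E\Gamma\le CJ(\mathbb EZ^*+\log t),\qquad\|\Gamma\|_2\le CT.$$

Let $C_0$ be a large constant. If $\mathbb EZ^*\le C_0\log t$, the claim follows from $D\ge1$. Otherwise, Proposition 4.1 gives
$$c\,\mathbb EZ^*\le40\,\mathbb ED+C\sqrt{\mathbb ED\;\mathbb EZ^*\log t},$$
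and so $\mathbb ED\ge c\,\mathbb EZ^*/\log t$. $\square$

## 6 Application to generalized compound Hawkes processes

### 6.1 When the one-time rate extends to paths

**Corollary 6.1.** *Let $V$ be a generalized compound Hawkes process satisfying (H).*

*$(i)$ If the offspring law has an exponential moment, then $d_{\rm Sk}(T)\asymp m_T(M)/\sqrt T$.*

*$(ii)$ If $\mathbb EM\ne0$, then $d_{\rm Sk}(T)=O(T^{-1/2})$ if and only if $M$ is bounded and the offspring law has an exponential moment.*

*Proof.* The quantity $m_T(M)$ increases to the essential supremum of $|M|$. By (2.2) and Jensen's inequality, $m_T^*(Z)$ is bounded exactly when $Z$ has an exponential moment.

Let $P_i$ be i.i.d. offspring numbers. Then $Z$ dominates $P_1$, and $\mathbb P(Z>n)\le\mathbb P(P_1+\dots+P_n\ge n)$. Since $\mathbb EP_1<1$, Chernoff's bound shows that $Z$ has an exponential moment exactly when $P_1$ does. Now apply Theorem 5.1. $\square$

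Part $(i)$ covers the Poisson and Binomial offspring laws of [10], under (H). For a classical subcritical Hawkes process with kernel $g$, the condition on $L$ holds if $\int e^{\alpha t}g(t)dt<\infty$ for some $\alpha>0$. Indeed, for small $\alpha$ this integral is some $h_\alpha<1$, and $\mathbb Ee^{\alpha L}\le\mathbb E\sum_je^{\alpha Y_j}=1/(1-h_\alpha)$.

**Example 6.2.** Under (H), Theorem 5.1 gives the following exact orders.

| Marks | Cluster size | Order of $\sqrt T\,d_{\rm Sk}(T)$ |
|---|---|---|
| bounded | exponential moment | $1$ |
| Gaussian | exponential moment | $\sqrt{\log T}$ |
| exponential | exponential moment | $\log T$ |
| $M\equiv1$ | $-\log\mathbb P(Z>x)\asymp x^{1/(1+\gamma)}$, $\gamma\ge0$ | $(\log T)^\gamma$ |
| $M\equiv1$ | $\mathbb P(Z>x)\asymp x^{-p}$, $p>4$ | $T^{1/p}/\log T$ |

For a concrete slow example, take $M\equiv1$, $Y_j=j/Z$, and a subcritical offspring law with tail of order $x^{-p}$, $p>4$. The Wasserstein and Kolmogorov bounds of [10] are $O(T^{-1/2})$, whereas $d_{\rm Sk}(T)\ge cT^{1/p-1/2}/\log T$.

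**Remark 6.3.** If (H) holds and $M\ge0$, the distance in the uniform metric is at least $cT^{-1/2}\log T$. Take $s=\varepsilon\log T$. Increments of $S$ over time $s$ are at least $-\mu s/\sigma$. For large $T$, the smallest of $\lfloor T/s\rfloor$ disjoint Brownian increments has mean at most $-\sqrt{s\log T}$. So $2\mathbb E\|S[T]-B[T]\|\ge(\sqrt\varepsilon-\mu\varepsilon/\sigma)\log T$, and we choose $\varepsilon$ small.

### 6.2 Comparison with related literature

The functional central limit theorem for linear Hawkes processes is proved in [1]. In the uniform metric, Besançon, Coutin, Decreusefond and Moyal [4] obtain a rate $T^{-1/6}\log T$ for interpolated paths. Massat [12] obtains $T^{-1/10}\log T$ for compensated compound Hawkes processes. Both papers allow heavier kernels than we do, and [12] allows nonlinear intensities. General smoothing inequalities on path space are given in [2].

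When all tails are exponential, the strongest earlier tool we know is the Komlós–Major–Tusnády theorem for cumulative processes of Bashtova and Shashkin [3]. It gives the rate $T^{-1/2}\log T$. Theorem 5.1 removes this logarithm for bounded marks, and shows that it must stay for exponential marks.

Several ingredients are classical. Proposition 4.1 and Remark 6.3 follow the Erdős–Rényi idea [7] of comparing extreme increments; the proposition uses a statistic invariant under time changes. Skorokhod embedding matches a martingale with bounded increments to a time-changed Brownian motion within a bounded error. The point of Lemma 4.3 is to find such a martingale near a process with unbounded clusters. The splitting of a path into a coarse polygon and a remainder, used in Section 8, is as in [6].

## 7 Conclusion

Under (H) and for marks with non-zero mean, Theorem 5.1 settles up to constants how far the rate of [10] extends to paths on the half-line. Two cases remain open. For centered marks and heavy-tailed cluster sizes, our bounds need not match. We also do not know the weakest condition on $L$: the bounds of [10] need none, while our regeneration argument uses an exponential moment.

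## 8 Proofs of Lemmas 4.3, 4.4 and 4.6

### 8.1 Proof of Lemma 4.3

Let $K=Rk$, where $R\ge40$ is chosen below. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|S-S(\tau_j)|=K$. Write $S(\tau_{j+1})-S(\tau_j)=K\epsilon_{j+1}$. Define
$$n_j:=\min\{i:t_i\ge\tau_j\},\qquad y_j:=S(t_{n_j}).$$
Let $w_j$ be the variation of $S$ on $[\tau_j,t_{n_j}]$, so that $|y_j-S(\tau_j)|\le w_j$. Toss an independent fair coin at each $j\ge1$. Let $\mathcal F_j$ be generated by the first $n_j$ cycles and the first $j$ coins.

*Step 1: A contraction.* We have $\mathbb E|\xi|^3\le AK$. Put $m_0:=\lceil4(2+A)^2K^2\rceil$. By the Berry–Esseen theorem, a sum of $m_0$ displacements lies in $(-2K,2K)$ with probability at most $1/2$. Hence
$$\mathbb P(n_{j+1}-n_j>im_0\mid\mathcal F_j)\le2^{-i}.\tag{8.1}$$
By Wald's identity, $(y_j)$ is an $(\mathcal F_j)$-martingale.

Let $\psi(w):=e^{w/2k}\mathbf 1_{w>K/10}$, and note that $w\le K/10+(K/20)\psi(w)$. If $n_{j+1}=n_j$, then $w_{j+1}\le w_j-K$. Otherwise $\psi(w_{j+1})\le\sum_{n_j<i\le n_{j+1}}\psi(\Xi_i)$. Also $\mathbb E\psi(\Xi)\le100AK^{-2}e^{-R/20}$. For large $R=R(A)$, Wald's identity therefore gives
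$$\mathbb E[\psi(w_{j+1})\mid\mathcal F_j]\le e^{-R/2}\psi(w_j)+2m_0\mathbb E\psi(\Xi)\le\frac{\psi(w_j)+1}{16}.\tag{8.2}$$

*Step 2: A smaller filtration.* Let $\nu$ be the first $j\ge1$ at which $w_j\le K/10$ and the coin shows heads. Let $\mathcal G_j\subset\mathcal F_j$ reveal the signs $\epsilon_1,\dots,\epsilon_{j\wedge\nu}$, whether $\nu\le j$, and, if so, $\nu$ and $y_\nu$. We claim that
$$\mathbb E[\psi(w_j)\mid\mathcal G_j]\le1\quad\text{on }\{\nu>j\}.\tag{8.3}$$

This holds for $j=0$. Assume it for $j$, and condition on an atom of $\mathcal G_j$ inside $\{\nu>j\}$. By (8.2), $\psi(w_{j+1})$ has conditional mean at most $1/8$. So $w_j$ and $w_{j+1}$ both have conditional mean at most $3K/20$. Since $(y_j)$ is a martingale, $|\mathbb E[\epsilon_{j+1}\mid\mathcal G_j]|\le3/10$.

Each sign thus has conditional probability at least $1/4$. Because of the coin, each of the events $\{\epsilon_{j+1}=\pm1,\ \nu>j+1\}$ has conditional probability at least $1/8$. Conditioning on one of them multiplies the mean of $\psi(w_{j+1})$ by at most $8$. This proves (8.3).

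The same estimates give $\mathbb P(w_{j+1}>K/10\mid\mathcal G_j)\le1/8$ on $\{\nu>j\}$, so $\mathbb P(\nu>j)\le(3/4)^j$.

*Step 3: Embedding.* The sequence $U_j:=\mathbb E[y_{j\wedge\nu}\mid\mathcal G_j]$ is a martingale, and $U_\nu=y_\nu$. By (8.3), $|U_j-S(\tau_j)|\le K/5$ for $j\le\nu$. Its first $\nu$ increments have modulus in $[3K/5,7K/5]$, and the others vanish.

Skorokhod's embedding for martingales [9, Appendix I] gives stopping times $s_j$ such that $(B(s_j))_j$ has the law of $(U_j)_j$. In its randomized two-point form, $s_{j+1}$ is the exit time of $B-B(s_j)$ from an interval contained in $[-7K/5,7K/5]$, and a zero increment takes zero time. Glue the two constructions along $(U_j)$, and put
$$n_*:=n_\nu,\qquad b:=\lim_js_j=s_\nu,\qquad\beta:=B[b].$$
Map each $[\tau_j,\tau_{j+1}]$ linearly onto $[s_j,s_{j+1}]$, with the last interval extended to $a$. The error is at most $11K/10+K/5+7K/5<3K$. This proves (a).

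By (8.1) and the tail of $\nu$, every moment of $n_*/K^2$ is bounded. Hence
$$\mathbb Ea^6\le\sum_{i\ge1}\|t_{im_0}\|_{12}^6\,\mathbb P\big(n_*>(i-1)m_0\big)^{1/2}\le CK^{12}.$$
Since $\|\beta\|\le2K\nu$, the Burkholder–Davis–Gundy inequality gives $\mathbb Eb^6\le CK^{12}$. Finally, Wald's identities give $\mathbb Ea=\mathbb En_*=\mathbb Ey_\nu^2=\mathbb Eb$, and $\mathbb Ey_\nu^2\ge\mathbb EU_1^2\ge K^2/4$. $\square$

### 8.2 A decorrelation estimate

The following estimate is used in both remaining proofs. The trivial bound would be of order $N$.

**Lemma 8.1.** *Let $(\beta_i,c_i)_{i\le N}$ be i.i.d., where $c_i$ is real and $\beta_i$ is a continuous path with duration $b_i$ and displacement $x_i$. Suppose that $\mathbb Ex_1=\mathbb Ec_1=\mathbb E[c_1x_1]=0$ and $\mathbb E\|\beta_1\|^6+\mathbb Eb_1^2\le A$. If $F$ is $1$-Lipschitz for $\rho_N$, then*
$$\Big|\mathbb E\Big[F(\beta_1\oplus\dots\oplus\beta_N)\sum_ic_i\Big]\Big|\le C(A)\|c_1\|_2N^{7/8}.$$

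*Proof.* Divide the indices into $m=\lceil N^{3/8}\rceil$ consecutive groups of nearly equal size. Let $y_j$ be the total displacement of group $j$. Let $\pi(y)$ be the polygon whose $j$-th edge has displacement $y_j$ and the mean duration of that group.

By the Doob and Rosenthal inequalities, the supremum norm of the path of one group has sixth moment at most $C(N/m)^3$. The time error is $O(\sqrt N)$ in $L^2$. Hence
$$\|\rho_N(\beta_1\oplus\dots\oplus\beta_N,\pi(y))\|_2\le C\sqrt N\,m^{-1/3}\le CN^{3/8}.$$

Put $f(y):=\mathbb EF(\pi(y+N^{1/8}G))$, where $G$ is standard Gaussian in $\mathbb R^m$. Then $|f-F\circ\pi|\le2N^{1/8}\sqrt m\le CN^{3/8}$ and $|\partial_j^2f|\le N^{-1/8}$. By the Cauchy–Schwarz inequality, replacing the functional with $f(y)$ costs at most $C\|c_1\|_2N^{7/8}$.

Now expand $f$ in $x_i$ around $0$. The constant and linear terms are orthogonal to $c_i$, so $|\mathbb E[c_if(y)]|\le N^{-1/8}\mathbb E[|c_1|x_1^2]$. Summing over $i$ completes the proof. $\square$

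### 8.3 Proof of Lemma 4.4

Let $x_i$ be the displacement of $\beta_i$, and put
$$\kappa:=\frac{\mathbb E[(b_1-a_1)x_1]}{\mathbb Ex_1^2},\qquad c_i:=b_i-a_i-\kappa x_i.$$
Then $|\kappa|\le C$, and $(\beta_i,c_i)$ satisfies the assumptions of Lemma 8.1. Let $\mathcal N_\ell$ be the law of $\beta_1\oplus\dots\oplus\beta_{N(\ell)}$. For bounded $\ell$, the lemma follows from Wald's identity. Below, "Lipschitz" refers to $\rho_n$, and we write $\mathcal NF$ for the integral of $F$ against a law $\mathcal N$.

*Step 1: A reference law.* Let $p_t$ be the centered Gaussian density with variance $t$. Let $\mathbb B_{t,x}$ be the law of the Brownian bridge with duration $t$ and displacement $x$. For $r>0$, define
$$\mathcal R_r:=\int_{r+\kappa x>0}p_{r+\kappa x}(x)\,\mathbb B_{r+\kappa x,x}\,dx.$$
The substitution $g=x/\sqrt{r+\kappa x}$ gives
$$\mathcal R_rF=\mathbb E\Big[\Big(1+\frac{\kappa g}{\sqrt{4r+\kappa^2g^2}}\Big)F\big(sB(\cdot/s^2)[s^2]\big)\Big],\qquad g=B(1),\quad s=\frac{\kappa g+\sqrt{4r+\kappa^2g^2}}2.\tag{8.4}$$
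The weight has mean one, lies in $(0,2)$, and differs from $1$ by at most $|\kappa g|/\sqrt r$. Also $|s-\sqrt r|\le|\kappa g|$. Thus $\mathcal R_r$ is a probability measure, and
$$\mathcal W_n(\mathcal R_r,B[r])\le C,\qquad1\le r\le n.\tag{8.5}$$

For non-negative $F$ and $\varphi$, with $\varphi$ supported in $(0,\infty)$, the definition gives
$$\int\varphi(r)\,\mathcal R_rF\,dr=\mathbb E\int_0^\infty\varphi(t-\kappa B(t))F(B[t])\,dt.$$
Let $\tau$ be a finite stopping time and $u:=\tau-\kappa B(\tau)$. Restrict the last integral to $t>\tau$ and use the strong Markov property. We obtain
$$\mathcal R_rF\ge\mathbb E\big[\mathbf 1_{r>u}\,\mathcal R_{r-u}F(B[\tau]\oplus\cdot)\big]\tag{8.6}$$
for almost every $r>0$. For bounded continuous $F\ge0$, the left side is continuous in $r$ and the right side is lower semicontinuous. So (8.6) holds for every $r>0$, as an inequality of measures.

*Step 2: Linearization.* For large $r\le n$, we construct a linear functional $\Lambda_r$ with the following properties. For bounded $G$, we have $|\Lambda_rG|\le Cr^{-15/16}\sup|G|$. For $1$-Lipschitz $G$ and $|\delta|\le r/4$, we have $|\Lambda_rG|\le C$ and
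$$|\mathcal R_{r+\delta}G-\mathcal R_rG-\delta\Lambda_rG|\le C\Big(\frac{|\delta|}{\sqrt n}+\Big(1+\frac{\delta^2}r\Big)r^{-1/48}\Big).\tag{8.7}$$

First subtract from $G$ its value at the zero path of duration $r$. Then change $\mathcal R_{r+\delta}G$ in three ways.

1. Discard the displacements with $|\kappa x|>r/2$. By (8.4), this costs $O(1/r)$.
2. With $t:=r+\kappa x$, stretch each bridge linearly from duration $t+\delta$ to duration $t$. This costs at most $|\delta|/\sqrt n$.
3. Let $m:=\lceil r^{1/16}\rceil$. The bridge is the polygon of its $m$ equally spaced increments $y_j$, plus $\sqrt{t+\delta}$ times an independent remainder with mean supremum $O(m^{-1/3})$. Replace this factor by $\sqrt t$, at cost $C|\delta|r^{-1/2}m^{-1/3}$.

The result has the form
$$f(\delta)=\int_{|\kappa\sum y_j|\le r/2}\bar G(y)\prod_{j=1}^mp_{(t+\delta)/m}(y_j)\,dy,\qquad t=r+\kappa\sum_jy_j.$$
Here $\bar G$ is an average of $G$ which does not depend on $\delta$, and $|\bar G(y)|\le\max_j|y_1+\dots+y_j|+C\sqrt r$.

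For $i=1,2$, the $i$-th derivative of the product in $\delta$ is bounded by the product times $C((m+\chi)/r)^i$, where $\chi:=m\sum_jy_j^2/(t+\delta)$. The product is the density of $y$ under $\mathcal R_{r+\delta}$. By (8.4), the law of $\chi$ is at most twice a chi-square law with $m$ degrees of freedom, and $\|\bar G\|_2\le C\sqrt r$. Therefore
$$|f'|\le Cmr^{-1/2},\qquad|f''|\le Cm^2r^{-3/2}.$$
For bounded $G$, we have instead $|f'|\le C(m/r)\sup|G|$. So $\Lambda_rG:=f'(0)$ has the required properties.

*Step 3: Halving the horizon.* Put $e(\ell):=\mathcal W_n(\mathcal N_\ell,\mathcal R_\ell)$. For large $\ell\le n$, let $r:=\ell/2$, $N:=\lfloor r/\mathbb Ea_1\rfloor$ and $\omega:=\beta_1\oplus\dots\oplus\beta_N$. Define
$$\delta':=r-\sum_{i\le N}a_i,\qquad\delta'':=r-\sum_{i\le N}(b_i-\kappa x_i).$$
Both are $O(\sqrt r)$ in $L^6$. So the event $E:=\{|\delta'|,|\delta''|\le r/4\}$ fails with probability $O(r^{-3})$.

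Let $F$ be $1$-Lipschitz and vanish on the zero path of duration $\ell$, and put $F_\omega:=F(\omega\oplus\cdot)$. The $L^2$ norms of $F$ under $\mathcal N_\ell$ and $\mathcal R_\ell$ are $O(\ell)$. The path $\omega$ is a stopped Brownian motion. Independence, (8.6) and the Cauchy–Schwarz inequality thus give
$$\mathcal N_\ell F=\mathbb E[\mathbf 1_E\,\mathcal N_{r+\delta'}F_\omega]+O(r^{-1/2}),\qquad\mathcal R_\ell F=\mathbb E[\mathbf 1_E\,\mathcal R_{r+\delta''}F_\omega]+O(r^{-1/2}).$$
Since $\delta'-\delta''=\sum_{i\le N}c_i$, (8.7) yields
$$\mathbb E\big[\mathbf 1_E(\mathcal R_{r+\delta'}-\mathcal R_{r+\delta''})F_\omega\big]=\mathbb E\Big[\Lambda_rF_\omega\sum_{i\le N}c_i\Big]+O\big(\sqrt{r/n}+r^{-1/48}\big).$$

The map $\omega\mapsto\Lambda_rF_\omega$ is $Cr^{-15/16}$-Lipschitz, and $\rho_n\le C\rho_N$. By Lemma 8.1, the last expectation is $O(r^{-1/16})$. We conclude that
$$e(\ell)\le\sup_{3\ell/8\le\ell'\le5\ell/8}e(\ell')+C\big(\sqrt{\ell/n}+\ell^{-1/48}\big).$$
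Iterate until the horizon is bounded. Both error terms sum geometrically, so $e(\ell)\le C$. Together with (8.5), this proves the lemma. $\square$

### 8.4 Proof of Lemma 4.6

Let $h:=R^2k^2\log T$, where $R$ is a large absolute constant, and note that $h\le Ck\sqrt T$. Let $\hat\gamma$ be $\gamma$ traversed at constant speed over $[0,h]$. Then $\rho_T(\gamma,\hat\gamma)\le Ck$ and $\int_0^h(\hat\gamma')^2\le4R^{-2}\log T$.

Consider the event $E:=\{\|B[h]-\hat\gamma\|\le R^2k\}$. The Cameron–Martin formula, symmetry and the small ball bound $\mathbb P(\|B[h]\|\le y)\ge ce^{-Ch/y^2}$ give
$$\mathbb P(E)\ge T^{-2/R^2}\,\mathbb P(\|B[h]\|\le R^2k)\ge cT^{-1/30},$$
once $R$ is large enough.

Let $q_u$ be the function $\mathbf 1_E/\mathbb P(E)$ evaluated at $B(u+\cdot)-B(u)$. For $u<T-h$, replace $\gamma$ with a Brownian path conditioned on $E$, and shorten the last piece by $h$ using (R3). This gives
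$$\mathbb EF(B[u]\oplus\gamma\oplus B'[T-u])=\mathbb E[q_uF(B[T])]+O\big(k+h/\sqrt{T-u}\big).$$
The error integrates to $O(kT)$. By (R1), so does the contribution of $u\ge T-h$. It remains to evaluate $\mathbb E[F(B[T])\int_0^{T-h}(q_u-1)du]$.

Put $x_u:=B(u+h)-B(u)$ and $\bar\xi:=\mathbb E[q_ux_u]=\xi+O(k)$. Write
$$q_u-1=\bar\xi x_u/h+c_u.$$
Then $c_u$ is centered and orthogonal to $x_u$, and $\|c_u\|_2\le CT^{1/60}$.

For each $v\in[0,h)$, apply Lemma 8.1 to the consecutive pieces of length $h$ which start at $v,v+h,\dots$. We condition on the two leftover end pieces, and divide space by $\sqrt h$ and time by $h$. Integrating over $v$, we find
$$\Big|\mathbb E\Big[F(B[T])\int_0^{T-h}c_u\,du\Big]\Big|\le Ch^{3/2}T^{1/60}(T/h)^{7/8}\le CkT,$$
because $h/T\le CT^{-1/3}\log T$.

Finally, $h^{-1}\int_0^{T-h}x_u\,du=\int_0^T\varphi\,dB$, where $0\le\varphi\le1$ and $\varphi=1$ on $[h,T-h]$. For deterministic $f$, Gaussian integration by parts gives $|\mathbb E[F(B[T])\int f\,dB]|\le\int|f|$. The linear part is therefore
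$$\bar\xi\big(\mathbb E[B(T)F(B[T])]+O(h)\big)=\xi\,\mathbb E[B(T)F(B[T])]+O(kT).\qquad\square$$
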